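\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\sat}{\operatorname{\mathbf{sat}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title[Global saturated stabilization of the KS equation]{Global stabilization of the Kuramoto--Sivashinsky equation from one end with saturated controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Kuramoto--Sivashinsky equation with anti-diffusion parameter $\lambda>0$ on an interval of length $L\ge\lambda^{-1/2}$, clamped at the right end. We prove that two saturated inputs at the left end stabilize it globally and exponentially in $L^2$, with amplitude bounds that depend neither on $L$ nor on the initial state. The inputs may be the boundary value and slope, and then their rate of change may be saturated at an arbitrarily small level. They may also drive two suitably placed internal actuators, saturated at a sufficiently large level. The state feedback switches finitely many times, and the constant in the decay estimate may depend on $L$. The main step is to show that a constant inflow, of a size independent of $L$, makes every solution converge to one steady state.
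\end{abstract}

\maketitle

\section{Introduction}

The Kuramoto--Sivashinsky (KS) equation models phase turbulence and unstable flame fronts \cite{KT,S}. On a long interval it has a number of unstable modes proportional to the length. This paper asks whether a fixed number of actuators of fixed strength can bring every state to rest, however long the interval is.

Let $L>0$ be the length and $\lambda>0$ the anti-diffusion parameter. For a saturation level $\ell>0$ we write $\sat(s)=\max\{-\ell,\min\{s,\ell\}\}$, applied to vectors componentwise. Our first system has rate-saturated boundary control:
\begin{equation}\label{eq:B}
\begin{cases}
y_t+\lambda y_{xx}+y_{xxxx}+yy_x=0,& t>0,\ x\in(0,L),\\
y(t,0)=u_1(t),\quad y_x(t,0)=u_2(t),& t>0,\\
y(t,L)=y_x(t,L)=0,& t>0,\\
\dot u(t)=\sat(h(t)),& t>0.
\end{cases}
\end{equation}
The second has amplitude-saturated internal control and is clamped at both ends:
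\begin{equation}\label{eq:I}
\begin{cases}
y_t+\lambda y_{xx}+y_{xxxx}+yy_x=b_1(x)\sat(h_1(t))+b_2(x)\sat(h_2(t)),\\
y(t,0)=y_x(t,0)=y(t,L)=y_x(t,L)=0.
\end{cases}
\end{equation}
Both kinds of actuation come from Guzm\'an, Labra and Parada \cite{GLP}, who use a single input in the boundary case. They prove local exponential stabilization by modal decomposition, following the treatment of reaction--diffusion equations in \cite{MPW}. A global result cannot come from the linearization. If $\lambda L^2>4\pi^2$, its first mode obeys $\dot y_1=\sigma_1y_1+O(1)$ under bounded inputs, with $\sigma_1>0$, so large data diverge.

We recall what is known without saturation. Liu and Krsti\'c \cite{LK} obtained global boundary stabilization when $\lambda L^2<4\pi^2$. For the linear equation, one boundary input fails at certain critical values of $\lambda$, while two inputs at the same end always suffice \cite{C}. For the nonlinear equation with large $\lambda$, local or regional results are proved in \cite{CM,CL,KF} and recently in \cite{BKS,CHL}. Other designs use inputs with no prescribed bound, acting either at a number of points that grows with the number of unstable modes \cite{GPP}, or at both ends and an interior point \cite{MaPW}. With saturation, the closest global result that we know is \cite{AKR}. It concerns the Schl\"ogl equation, with sufficiently many actuators and a sufficiently large saturation level. For KS, even the uncontrolled solutions are hard to bound uniformly in $L$: in the periodic case, \cite{IKX} gives an absorbing ball of radius $CL^{5/6}$ in $L^2$, improving \cite{NST,GO,O}.

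We prove the following for every $\lambda>0$ and $L\ge\lambda^{-1/2}$. On shorter intervals the uncontrolled clamped equation is already globally exponentially stable.
\begin{itemize}
\item For every $\ell>0$, system \eqref{eq:B} is exponentially stabilizable in $L^2$ at any rate and for all initial profiles, with $|u_1|\le M\lambda^{3/2}$ and $|u_2|\le M\lambda^2$ whenever these bounds hold initially (Theorem~\ref{th:B}).
\item For two indicator functions $b_1,b_2$ that depend only on $\lambda$, system \eqref{eq:I} is globally exponentially stabilizable in $L^2$ whenever $\ell\ge\ell_*\lambda^{7/2}$ (Theorem~\ref{th:I}).
\end{itemize}
Here $M$ and $\ell_*$ are absolute constants, and neither can be taken arbitrarily small (Proposition~\ref{prop:sharp}). The feedback laws use the full state and switch finitely many times. They depend on $L$, as do the constants in the decay estimates.

The control first imposes a large constant inflow, which flushes out all disturbances. It then returns to zero along a path of steady states. The first stage is in the spirit of Coron's return method \cite{Co}. The second combines quasi-static deformation \cite{CT} with patchy feedback \cite{AB}. Stationary patterns under large boundary values were observed numerically in \cite{Sa}.

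The main difficulty is to prove that an inflow of a size independent of $L$ flushes arbitrarily large data (Theorem~\ref{th:flush}). We use an energy whose weight depends on a primitive of the solution. The quartic term that this produces is the one behind the Hamilton--Jacobi approach to Burgers' equation in \cite{DOW}, whose relevance to KS was shown in \cite{GO}. We also need a spectral inequality for the oscillating layer at the uncontrolled end. Conditions of this type appear in the stability theory of fronts \cite{BBHY,CEKS}; see \cite{E} for fourth-order viscosity.

Section~\ref{sec:pre} contains preliminaries and constructs the steady states. Section~\ref{sec:flush} treats the constant inflow. Sections~\ref{sec:B} and~\ref{sec:I} treat boundary and internal feedback, and Section~\ref{sec:end} lists open questions. The spectral inequality is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

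We write $\|\cdot\|$ for the norm of $L^2(0,L)$. The substitution $y(t,x)=\lambda^{3/2}\tilde y(\lambda^2t,\lambda^{1/2}x)$ replaces $(\lambda,L)$ by $(1,\lambda^{1/2}L)$. Boundary values, boundary slopes and internal forces scale as $\lambda^{3/2}$, $\lambda^2$ and $\lambda^{7/2}$. The two rate bounds in \eqref{eq:B} become unequal, and it suffices to respect the smaller one. In the proofs of the three theorems we therefore take
\[
\lambda=1,\qquad L\ge1.
\]
We often use that, if $v\in H^2$ and $v(0)=v'(0)=0$, then
\begin{equation}\label{eq:hardy}
v(s)^2\le\frac{s^3}{3}\int_0^s(v'')^2 .
\end{equation}

\subsection{Well-posedness and a priori estimate}

Let $d=(d_1,d_2)$ be the cubic polynomials for which $d\cdot u$ has value $u_1$ and slope $u_2$ at $0$ and is clamped at $L$. Consider the KS equation with a force $f\in L^\infty(0,\infty;L^2)$ and the boundary conditions of \eqref{eq:B}, with $u$ Lipschitz. Standard semilinear theory \cite{H,T}, applied to $y-d\cdot u$, gives for each $y_0\in L^2$ a unique local solution with $y-d\cdot u\in C_tL^2\cap L^2_tH^2_0$. It continues as long as $\|y\|$ stays bounded. For $t>0$ it is locally in $H^1_tL^2\cap L^2_tH^4$, and in $C^1_tL^2\cap C_tH^4$ if $f$ and $u$ are constant in time. Global existence follows from the background flow argument of \cite{NST}.

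\begin{lemma}\label{lem:abs}
If $|u|+|\dot u|+\|f\|\le R$, then for every $\alpha>0$,
\[
\|y(t)\|\le e^{-\alpha t}\|y_0\|+C(L,R,\alpha),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(0,L)$ with $0\le\chi\le1$, $\chi=1$ on $[\eta,L-\eta]$ and $|\chi'|\le2/\eta$. Set $\Psi=d\cdot u+kx\chi$ and $v=y-\Psi$. Then
\[
\tfrac12\tfrac{d}{dt}\|v\|^2\le-\|v_{xx}\|^2+\|v_x\|^2-\tfrac12\int\Psi_xv^2+C(L,R,k,\eta)\|v\|.
\]
By \eqref{eq:hardy} at both ends, $\int\Psi_xv^2\ge(k-C(L,R))\|v\|^2-CkL\eta^3\|v_{xx}\|^2$. Choose $k$ large and then $\eta$ small. The right-hand side above is then at most $-\alpha\|v\|^2+C\|v\|$.
\end{proof}

\subsection{A path of steady states}

In the variable $s=L-x$, steady states clamped at $L$ are obtained from Michelson's equation \cite{Mi}:
\begin{equation}\label{eq:V}
V'''+\lambda V'=\tfrac12(V^2-c^2),\qquad V(0)=V'(0)=0 .
\end{equation}
Here we keep $\lambda\ge0$ as a parameter. With $a=V''(0)$, equation \eqref{eq:V} reads
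\begin{equation}\label{eq:volt}
V=ak+\tfrac12k*(V^2-c^2),\qquad k(s)=\frac{1-\cos\sqrt\lambda s}{\lambda}\ge0,
\end{equation}
where $*$ is convolution on $[0,s]$ and $k=s^2/2$ if $\lambda=0$. Along solutions,
\begin{equation}\label{eq:W}
W:=\tfrac12(V'')^2+\tfrac\lambda2(V')^2-\tfrac12(V^2-c^2)V'\quad\text{satisfies}\quad W'=-V(V')^2 .
\end{equation}

\begin{proposition}\label{prop:V}
For $\lambda,c\ge0$, problem \eqref{eq:V} has exactly one nonnegative solution $V_{\lambda,c}$ on $[0,\infty)$. It is positive on $(0,\infty)$ if $c>0$, and $V_{\lambda,0}=0$. The map $(\lambda,c)\mapsto V_{\lambda,c}$ is locally bounded in $W^{3,\infty}(0,\infty)$ and continuous into $C^4_{\rm loc}[0,\infty)$. Moreover, uniformly for small $\eps\ge0$,
\begin{equation}\label{eq:exp}
|V_{\eps,1}(s)-1|+|V_{\eps,1}'(s)|+|V_{\eps,1}''(s)|\le Ce^{-s/4}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Bounds and limit.} Let $V\ge0$ be a global solution, so that $a\ge0$. Let $\zeta$ be any translate of the sixth power of a fixed smooth bump function equal to $1$ on $[-1,1]$. Integration over $(0,\infty)$ gives
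\[
\zeta(0)a+\tfrac12\int\zeta V^2=\tfrac{c^2}2\int\zeta-\int(\zeta'''+\lambda\zeta')V .
\]
Since $|\zeta'|+|\zeta'''|\le C\zeta^{1/2}$, the function $V$ is bounded in $L^2$ on unit intervals. Hence $V'''+\lambda V'$ is bounded in $L^1$ on unit intervals, and $V$ is bounded in $W^{3,\infty}$, locally uniformly in $(\lambda,c)$. By \eqref{eq:W}, $\int_0^\infty V(V')^2<\infty$. Every limit of translates $V(s_n+\cdot)$, $s_n\to\infty$, is therefore a nonnegative constant solution. Thus $(V,V',V'')\to(c,0,0)$.

\emph{Uniqueness.} Let $V,\tilde V\ge0$ be global solutions with $a<\tilde a$. Their difference $D=\tilde V-V$ solves
\[
D=(\tilde a-a)k+\tfrac12k*\big((V+\tilde V)D\big).
\]
Iteration gives $D\ge(\tilde a-a)k$, which contradicts $D\to0$.

\emph{Existence.} Say that a solution \emph{escapes} if $a>0$ and, for some $\bar s$, we have $V>0$ on $(0,\bar s]$, $V(\bar s)>c$ and $W(\bar s)<0$. This is an open condition on $(a,\lambda,c)$. An escaping solution stays positive throughout its lifespan: while $V>c$, the function $W$ stays negative, and this forces $V'>0$.

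Conversely, a positive solution with $a>0$ and finite lifespan escapes. Indeed, it is unbounded by \eqref{eq:volt}, so $\int V(V')^2=\infty$ and $W\to-\infty$. This applies to $(a,\lambda,c)=(1,0,0)$, for which $V\ge s^2/2$ and so $V$ is not global. The scaling $V\mapsto r^3V(r\,\cdot)$ sends $(a,\lambda,c)$ to $(r^5a,r^2\lambda,r^3c)$. Hence, for fixed $(\lambda,c)$, the solution escapes when $a$ is large.

Let $c>0$. The set of $a$ for which $V\ge0$ throughout its lifespan is closed and nonempty. It lies in $(0,\infty)$ because $V'''(0)<0$. Let $a_*$ be its minimum and $V$ the corresponding solution. If $V(s_1)=0$ for some $s_1>0$, then $V'(s_1)=0$, so $V''(s_1)$ belongs to the same set. But $V''(s_1)<a_*$ by \eqref{eq:W}. Thus $V$ is positive. It does not escape, by openness and minimality, so it is global.

\emph{Continuity and decay.} Continuity follows from the bounds and uniqueness. Let $\eps_n\to0$, $s_n\to\infty$ and $V_n=V_{\eps_n,1}$. For fixed $s$, \eqref{eq:W} shows that $\int_s^\infty V_n(V_n')^2$ converges to the same integral for $V_{0,1}$, which is small for large $s$. Hence $V_n(s_n+\cdot)\to1$ in $C^2_{\rm loc}$. So for small $\eps$ and large $s$, the orbit stays in any given neighborhood of $(1,0,0)$. The characteristic equation there is $\mu^3+\eps\mu=1$, whose roots have real parts close to $1$ and $-1/2$. The stable manifold theorem with parameters gives \eqref{eq:exp}.
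\end{proof}

The steady states used below are
\[
Y_c(x)=V_{1,c}(L-x),\qquad c\ge0.
\]
For large $c$, the function $Y_c$ is close to $c$ outside a layer of width $c^{-1/3}$ at $x=L$. The limiting profile of that layer satisfies the following inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:spec}
For all $v\in H^2_0(0,\infty)$,
\[
\int_0^\infty V_{0,1}'\,v^2\le\int_0^\infty(v'')^2 .
\]
\end{lemma}

\section{Global attraction under a constant inflow}\label{sec:flush}

\begin{theorem}\label{th:flush}
There is an absolute constant $c_*$ with the following property. Let $\lambda=1$, $L\ge1$ and $c\ge c_*$. Then every solution of \eqref{eq:B} with $y_0\in L^2$ and constant boundary data $u=(Y_c(0),Y_c'(0))$ converges to $Y_c$ in $L^2$. The convergence is uniform for $y_0$ in bounded sets.
\end{theorem}

Given a steady state $Y$, write $y(t,x)=Y(x)+c\,w(ct,x)$, $U=Y/c$ and $\nu=1/c$. Then $w$ is clamped at both ends and
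\begin{equation}\label{eq:w}
w_t+J_x=0,\qquad J=J[w]=Uw+\tfrac12w^2+\nu(w_x+w_{xxx}).
\end{equation}
We give a criterion for the decay of $w$ in Section~\ref{sec:weight} and verify it for $Y=Y_c$ in Section~\ref{sec:verify}.

\subsection{A weighted energy estimate}\label{sec:weight}

\begin{proposition}\label{prop:crit}
There is an absolute constant $\nu_0>0$ with the following property. Let $0<\nu\le\nu_0$, $L\ge1$ and $U\in C^1[0,L]$. Assume that
\begin{equation}\label{eq:A1}
\int(4|U-1|-U')v^2\le\tfrac32\nu\|v''\|^2\qquad\text{for all }v\in H^2_0,
\end{equation}
and that, for some continuous $\phi\ge0$ with $\int\phi=1$,
\begin{equation}\label{eq:A2}
\int\phi\,J[v]\ge-0.35\qquad\text{for all }v\in H^4\cap H^2_0 .
\end{equation}
Then the clamped solutions of \eqref{eq:w} tend to $0$ in $L^2$, uniformly for bounded initial data.
\end{proposition}

\begin{proof}
In this proof $C$ is an absolute constant, and $C_L$ depends only on $L$. After a small shift of time, we may assume that $w\in C^1([0,\infty);L^2)\cap C([0,\infty);H^4)$.

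\emph{Step 1: the weight.} Put $\sigma=0.36$. By \eqref{eq:w} there is a function $z(t,x)$ with
\[
z_x=w+\tfrac34,\qquad z_t=-J-\sigma,\qquad\min_xz(0,x)=2\|w(0)\|.
\]
Let $\delta\in(0,1)$ be an absolute constant, fixed in Step 3. For $\xi\in[0,L]$ define
\begin{gather*}
n(z)=1+\log(1+e^z),\qquad P=\delta^2(x-\xi)^2,\\
\varphi_\xi=n'(z)\,(n(z)+P),\qquad v_\xi=w/\varphi_\xi .
\end{gather*}
We claim that, if $\nu_0$ is small enough, then
\begin{equation}\label{eq:claim}
\max_{\xi\in[0,L]}\|v_\xi(t)\|<1\qquad\text{for all }t\ge0 .
\end{equation}
This holds at $t=0$, where $\varphi_\xi>z/2\ge\|w(0)\|$. Suppose that the maximum reaches $1$. Consider the first such time and a maximizer $\xi$, and write $v=v_\xi$, $\varphi=\varphi_\xi$. Then $\|v\|=1$ and $\frac d{dt}\|v\|^2\ge0$. Steps 2 to 4 show that this derivative is negative.

\emph{Step 2: the energy identity.} Since $n''=n'(1-n')$, we have $\varphi_t=\beta z_t\varphi$ and $\varphi_x=a\varphi$, where
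\[
\beta=1-n'+\frac{n'}{n+P},\qquad p=\frac{P_x}{n+P},\qquad\theta=\tfrac34\beta+p,\qquad a=\beta w+\theta .
\]
These satisfy
\begin{equation}\label{eq:pt}
\frac1{n+P}\le\beta\le1,\qquad|p|\le\delta,\qquad p^2\le4\delta^2\beta,\qquad|\theta|\le2 .
\end{equation}
An integration by parts gives
\[
\tfrac12\tfrac d{dt}\|v\|^2=\int J\Big(\frac v\varphi\Big)_x+\int\beta(J+\sigma)v^2=\int\frac J\varphi\,(v_x-\theta v)+\sigma\int\beta v^2 .
\]
With $D=\partial_x+a$, we have $J/\varphi=Uv+\frac12\varphi v^2+\nu D(v+D^2v)$. Also $\frac12\int\varphi v^2v_x=-\frac16\int awv^2$. Hence $\frac12\frac d{dt}\|v\|^2=I_1+I_2+I_3$, where
\begin{align*}
I_1&=-\int\big(\tfrac12U'+\theta(U-1)\big)v^2,\\
I_2&=-\int\beta\big(\tfrac16(w+\tfrac32)^2+\tfrac38-\sigma\big)v^2-\int p\,(1+\tfrac23w)v^2,\\
I_3&=-\nu\int(v_{xx}+R_1)(v_{xx}+R_2),
\end{align*}
and
\[
R_1=2av_x+(1+a_x+a^2)v,\qquad R_2=-(a+\theta)v_x+(a\theta-\theta_x)v .
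\]
By \eqref{eq:A1}, $I_1\le\frac34\nu\|v_{xx}\|^2$.

\emph{Step 3: the transport term.} Since $\sigma<3/8$, there is an absolute $\kappa\in(0,1)$ with $\frac16(w+\frac32)^2+\frac38-\sigma\ge2\kappa(1+w^2)$. By \eqref{eq:pt},
\[
|p(1+\tfrac23w)|\le\kappa\beta(1+w^2)+2\delta^2/\kappa .
\]
Therefore
\[
I_2\le-\kappa\mathcal G+2\delta^2/\kappa,\qquad\mathcal G=\int\beta(1+w^2)v^2 .
\]
Where $z\le0$ we have $\beta\ge1/2$. Where $z>0$ we have $\varphi\ge(n+P)/2$, and so $\beta w^2v^2\ge(1+P)v^4/4$. Since $\int_\R(1+P)^{-1}=\pi/\delta$, the Cauchy--Schwarz inequality gives
\[
1=\|v\|^2\le2\mathcal G+(4\pi\mathcal G/\delta)^{1/2}.
\]
Thus $\mathcal G\ge\delta/(16\pi)$. We fix $\delta=\kappa^2/(64\pi)$ and obtain $I_2\le-\gamma$, where $\gamma=\kappa\delta/(32\pi)$ is absolute.

\emph{Step 4: the viscous term.} Let $g=w/n$. The function $(1-n')n^2$ is bounded on $\R$, so $\beta\le C/n$ and $|\partial_z\beta|\le C/n^2$. It follows that
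\[
n|\beta_x|+|\theta_x|+|a|\le C(1+|g|).
\]
Using $vw_x=wDv$ in the term $a_xv$, we get
\begin{equation}\label{eq:R}
|R_1|+|R_2|\le C(1+|g|)|v_x|+C(1+g^2)|v| .
\end{equation}
Divide $[0,L]$ into intervals $I$ with lengths in $[1,2]$. If $\xi'\in I$, then $\varphi_{\xi'}\le5n$ on $I$. Since $\|v_{\xi'}\|\le1$ for \emph{every} $\xi'$, we obtain
\begin{equation}\label{eq:g}
\|g\|_{L^2(I)}\le5 .
\end{equation}
Write $g=\chi v$ with $\chi=\varphi/n$. Then $|(\log\chi)_x|\le C(1+|g|)$, so $\max_I\chi\le C\min_I\chi$. By the Gagliardo--Nirenberg inequality,
\[
\int_Ig^4v^2\le C(\min_I\chi)^4\|v\|_{L^2(I)}^4\|v\|_{H^1(I)}^2\le C\|v\|_{H^1(I)}^2 .
\]
Also $\int_Ig^2v_x^2\le25\|v_x\|_{L^\infty(I)}^2$. We insert these bounds in \eqref{eq:R}, interpolate on each $I$, and sum. For every $\eta>0$ this gives
\[
\|R_1\|^2+\|R_2\|^2\le\eta\|v_{xx}\|^2+C(\eta)\|v\|^2,
\]
with $C(\eta)$ independent of $L$. Hence $I_3\le-\frac78\nu\|v_{xx}\|^2+C\nu$.

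Altogether $\frac12\frac d{dt}\|v\|^2\le C\nu-\gamma$, which is negative for $\nu\le\nu_0:=\gamma/(2C)$. This proves \eqref{eq:claim}. In particular, \eqref{eq:g} holds at all times.

\emph{Step 5: the weight forces decay.} By \eqref{eq:A2}, $\frac d{dt}\int\phi z\le0.35-\sigma=-0.01$. Hence
\begin{equation}\label{eq:minz}
\min_xz(t,x)\le C_L(1+\|w(0)\|)-t/100 .
\end{equation}
Take $t$ so large that the right-hand side is negative. Then $\min_xn\le2$. Since $|(\log n)_x|\le1+|g|$, \eqref{eq:g} gives $\max_xn\le C_L$. By \eqref{eq:claim},
\[
\|w\|\le\max_x\varphi_0\le C_L\min\{1,e^{\max_xz}\}.
\]
The bound $\|w\|\le C_L$ shows that $\max_xz\le\min_xz+C_L$. Thus $\|w\|\le C_Le^{\min_xz}$, and \eqref{eq:minz} finishes the proof.
\end{proof}

\subsection{Verification of the assumptions}\label{sec:verify}

\begin{lemma}\label{lem:verify}
There is an absolute constant $c_*\ge1/\nu_0$ such that, for $c\ge c_*$ and $L\ge1$, the function $U=Y_c/c$ satisfies \eqref{eq:A1} with $\frac54$ in place of $\frac32$, and \eqref{eq:A2} with $0.34$ in place of $0.35$.
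\end{lemma}

\begin{proof}
Let $r=\nu^{1/3}$ and $s=(L-x)/r$. By scaling, $U(x)=V_{r^2,1}(s)$. Regard $v\in H^2_0(0,L)$ as a function of $s$, extended by zero. Then $\nu\|v_{xx}\|^2=\int v_{ss}^2\,ds$, and the left-hand side of \eqref{eq:A1} equals
\[
\int V_{0,1}'v^2\,ds+\int\big(4r|V_{r^2,1}-1|+V_{r^2,1}'-V_{0,1}'\big)v^2\,ds .
\]
The first integral is at most $\int v_{ss}^2$ by Lemma~\ref{lem:spec}. The second is $o(1)\int v_{ss}^2$ as $r\to0$, by \eqref{eq:hardy}, \eqref{eq:exp} and dominated convergence.

For \eqref{eq:A2}, fix a smooth $\zeta$ that equals $1$ near $0$, is positive on $[0,\frac12)$ and vanishes beyond. Define $k$ by $\nu k^3=2/3$, and set
\[
\phi(x)=N_k\,\zeta(x)^6\Big(\tau+\big(\tfrac12+\tfrac1{6k^2}\big)\tau^2\Big)e^{-\tau},\qquad\tau=kx,
\]
where $N_k\sim k/2$ makes $\int\phi=1$. Then $\phi(0)=0$ and $\phi'(0)+\phi'''(0)=0$. Integrating by parts and completing the square, we find
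\begin{equation}\label{eq:flux}
\int\phi J[v]=\int(\phi U-\nu\phi'-\nu\phi''')v+\tfrac12\int\phi v^2\ge-\frac12\int_0^{1/2}\frac{(\phi U-\nu\phi'-\nu\phi''')^2}{\phi}.
\end{equation}
As $\nu\to0$, we have $U\to1$ uniformly on $[0,\frac12]$ and uniformly in $L\ge1$. In the variable $\tau$, the last integrand is at most $C\tau(1+\tau)e^{-\tau}$. The lower bound therefore tends to
\[
-\frac14\int_0^\infty\frac{(\phi_0-\frac23\phi_0''')^2}{\phi_0}\,d\tau,\qquad\phi_0=(\tau+\tfrac12\tau^2)e^{-\tau}.
\]
Here $\phi_0'''=\tau(2-\tau/2)e^{-\tau}$. So $\int\phi_0=2$, $\int\phi_0'''=1$, and
\[
\int(\phi_0''')^2/\phi_0\le\int\tau(2-\tau/2)^2e^{-\tau}=\tfrac32 .
\]
The limit is thus at least $-\frac14(2-\frac43+\frac23)=-\frac13>-0.34$.
\end{proof}

Proposition~\ref{prop:crit} and Lemma~\ref{lem:verify} prove Theorem~\ref{th:flush}. The constant $c_*$ is fixed from now on.

\section{Boundary stabilization with saturated control}\label{sec:B}

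We use the following class of time-independent state feedback laws. The state $X$ represents $(y,u)$ for \eqref{eq:B} and $y$ for \eqref{eq:I}.

\begin{definition}
A switching feedback consists of closed subsets $\Omega_0,\dots,\Omega_{N+1}$ of the state space, the last being the whole space, and continuous $\R^2$-valued maps $h^0,\dots,h^{N+1}$. The input is
\[
h=h^{j(X)}(X),\qquad j(X)=\min\{j:X\in\Omega_j\}.
\]
A trajectory is a closed-loop solution along which $t\mapsto j(X(t))$ is right-continuous.
\end{definition}

\begin{theorem}\label{th:B}
There is an absolute constant $M$ with the following property. Let $\lambda>0$, $L\ge\lambda^{-1/2}$, $\ell>0$ and $\alpha>0$, and set
\[
\mathcal U=[-M\lambda^{3/2},M\lambda^{3/2}]\times[-M\lambda^2,M\lambda^2].
\]
There are a switching feedback and a constant $C=C(\lambda,L,\ell,\alpha)$ such that, for all $y_0\in L^2(0,L)$ and $u(0)\in\mathcal U$, system \eqref{eq:B} has a unique global trajectory. It switches at most $N+1$ times and satisfies
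\[
u(t)\in\mathcal U,\qquad\|y(t)\|+|u(t)|\le Ce^{-\alpha t}\big(\|y_0\|+|u(0)|\big),\qquad t\ge0 .
\]
\end{theorem}

The proof has two parts. We first build local laws along the path of steady states, and then join them to the constant inflow.

\subsection{Local laws along the path}

Use the coordinates $X=(y-d\cdot u,u)$ in $\mathcal H=L^2\times\R^2$, whose norm we also denote by $\|\cdot\|$. On $\mathcal V=H^2_0\times\R^2$ let $\|(v,u)\|_{\mathcal V}^2=\|v''\|^2+\|(v,u)\|^2$. For $c\in[0,c_*]$, the steady state $Y_c$ defines an equilibrium $X_c$ with input $h_c=0$. The deviation $Z=X-X_c$ obeys
\begin{equation}\label{eq:Z}
\dot Z=\mathbf A_cZ+\mathbf N(Z)+\mathbf B(\sat(h)-h_c).
\end{equation}
For $Z=(v,\tilde u)$ and $\tilde y=v+d\cdot\tilde u$, these operators are
\begin{gather*}
\mathbf A_cZ=(\mathcal L_c\tilde y,0),\qquad\mathbf N(Z)=(-\tilde y\tilde y',0),\qquad\mathbf Bh=(-d\cdot h,h),\\
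\mathcal L_c\tilde y=-\tilde y''''-\tilde y''-(Y_c\tilde y)',\qquad D(\mathbf A_c)=(H^4\cap H_0^2)\times\R^2 .
\end{gather*}
We need only the following properties.
\begin{itemize}
\item[(P1)] The map $c\mapsto(X_c,h_c)$ is continuous on $[0,c_*]$ and vanishes at $0$. The components of $h_c$ lie in $(-\ell,\ell)$.
\item[(P2)] $\mathbf B$ is bounded, and $\mathbf A_c$ generates an analytic semigroup and has compact resolvent. Also $\|\mathbf A_{c'}-\mathbf A_c\|_{\mathcal V\to\mathcal H}\to0$ as $c'\to c$, and
\[
\langle\mathbf A_cZ,Z\rangle\le-\tfrac12\|Z\|_{\mathcal V}^2+C\|Z\|^2,\qquad\|\mathbf N(Z)\|\le C\|Z\|\|Z\|_{\mathcal V}.
\]
\item[(P3)] If $\mathbf A_c^*\Psi=\mu\Psi$, $\operatorname{Re}\mu\ge-\alpha$ and $\mathbf B^*\Psi=0$, then $\Psi=0$.
\end{itemize}
Property (P1) follows from Proposition~\ref{prop:V}. Property (P2) holds because $\mathcal L_c$ is a lower-order perturbation of $-\partial_x^4$ and $\|\tilde y\tilde y'\|\le\|\tilde y\|\|\tilde y'\|_\infty$. For (P3), write $\Psi=(\psi,p)$ with $\psi\in H^4\cap H^2_0$. The hypotheses say that
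\[
\mathcal L_c^*\psi=\mu\psi,\qquad\int\psi\,\mathcal L_cd_i=\mu p_i,\qquad p_i=\int d_i\psi .
\]
Hence, for $i=1,2$,
\[
0=\int(\psi\,\mathcal L_cd_i-d_i\,\mathcal L_c^*\psi)=d_i'(0)\psi''(0)-d_i(0)\psi'''(0).
\]
All four Cauchy data of $\psi$ vanish at $0$, so $\psi=0$ and $p=0$.

\begin{lemma}\label{lem:chain}
Assume {\rm(P1)--(P3)}. There are $\varrho\in(0,\frac12]$, values $0=c_0<\dots<c_N=c_*$, bounded linear maps $\mathbf K_j:\mathcal H\to\R^2$, and equivalent norms $\|\cdot\|_j\ge\|\cdot\|$ with the following properties.
\begin{enumerate}
\item The set $\Omega_j=\{X:\|X-X_{c_j}\|_j\le1\}$ contains the closed ball of radius $2\varrho$ about $X_{c_j}$, and $\|X_{c_j}-X_{c_{j-1}}\|\le\varrho$ for $j\ge1$.
\item Under the law $h^j(X)=h_{c_j}+\mathbf K_j(X-X_{c_j})$, solutions starting in $\Omega_j$ satisfy $\|X(t)-X_{c_j}\|_j\le e^{-\alpha t}\|X(0)-X_{c_j}\|_j$.
\end{enumerate}
\end{lemma}

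\begin{proof}
Fix $c$. We use the Fattorini--Hautus criterion \cite{BT}: for an analytic generator with compact resolvent and a bounded control operator, (P3) implies that there is a bounded $\mathbf K$ for which $\mathbf M=\mathbf A_c+\mathbf{BK}+\alpha$ generates an exponentially stable semigroup. By (P2), $\langle\mathbf MZ,Z\rangle\le-\frac12\|Z\|_{\mathcal V}^2+C_1\|Z\|^2$. Hence the bounded operator
\[
\mathbf P=\mathbf I+2C_1\int_0^\infty e^{t\mathbf M^*}e^{t\mathbf M}dt
\]
satisfies $\langle\mathbf{PM}Z,Z\rangle\le-\frac12\|Z\|_{\mathcal V}^2$.

Let $c'$ be near $c$ and $Z=X-X_{c'}$. The input $h=h_{c'}+\mathbf KZ$ is unsaturated for small $Z$. Then \eqref{eq:Z} gives
\[
\tfrac12\tfrac d{dt}\langle\mathbf PZ,Z\rangle\le-\alpha\langle\mathbf PZ,Z\rangle-\big(\tfrac12-C\|\mathbf A_{c'}-\mathbf A_c\|_{\mathcal V\to\mathcal H}-C\|Z\|\big)\|Z\|_{\mathcal V}^2 .
\]
So (2) holds for all $c'$ near $c$, with the same $\mathbf K$ and with a fixed large multiple of $\langle\mathbf PZ,Z\rangle^{1/2}$ as the norm. Finitely many such neighborhoods cover $[0,c_*]$, and they determine a common $\varrho$. Any sufficiently fine partition of $[0,c_*]$ then satisfies (1).
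\end{proof}

\subsection{Global exponential stability}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{th:B}]
Set
\[
M=1+\sup_{0\le c\le c_*}\big(\|V_{1,c}\|_\infty+\|V_{1,c}'\|_\infty\big).
\]
This is an absolute constant by Proposition~\ref{prop:V}. Let $u^*=(Y_{c_*}(0),Y_{c_*}'(0))$. We complete the laws of Lemma~\ref{lem:chain} with $\Omega_{N+1}=\mathcal H$ and
\[
h_i^{N+1}=-\sgn(u_i-u_i^*)\,|u_i-u_i^*|^{1/2},\qquad i=1,2.
\]
Under this law the equation for $u$ is monotone, so it has unique forward solutions. Each $u_i$ moves monotonically to $u_i^*$, reaches it in a bounded time, and stays there.

Suppose that $j(X)=j$ at some time. The law $h^j$ keeps the state in $\Omega_j$. The index therefore stays equal to $j$ until the state first meets the closed set $\Omega_0\cup\dots\cup\Omega_{j-1}$, and then it decreases. This gives existence, uniqueness and the bound on the number of switches. We have $u\in\mathcal U$ under the law $h^{N+1}$ by monotonicity, and in $\Omega_0,\dots,\Omega_N$ by the choice of $M$.

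Consider the solution under $h^{N+1}$. By Lemma~\ref{lem:abs}, at a time $T_1+\alpha^{-1}\log_+\|X(0)\|$ it lies in a fixed ball and has $u=u^*$. By Theorem~\ref{th:flush}, it enters $\Omega_N$ within a further bounded time. By Lemma~\ref{lem:chain}, each law $h^j$ with $1\le j\le N$ is active for a time at most $\alpha^{-1}\log(1/\varrho)$. So the trajectory enters $\Omega_0$ at a time $t_*$ with
\[
t_*\le T+\alpha^{-1}\log_+\|X(0)\|,\qquad\|X(t)\|\le Ce^{-\alpha t}\|X(0)\|+C\quad\text{on }[0,t_*],
\]
where $T$ and $C$ do not depend on $X(0)$.

If $t_*>0$, then $\|X(0)\|\ge2\varrho$, and so $e^{-\alpha t}\|X(0)\|\ge2\varrho e^{-\alpha T}$ on $[0,t_*]$. Hence $\|X(t)\|\le Ce^{-\alpha t}\|X(0)\|$ on $[0,t_*]$. Since $X_{c_0}=0$, Lemma~\ref{lem:chain} with $j=0$ extends this estimate to all $t\ge t_*$.
\end{proof}

\section{Internal stabilization with two saturated actuators}\label{sec:I}

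\begin{theorem}\label{th:I}
There are absolute constants $\rho\in(0,\frac14)$ and $\ell_*>0$ with the following property. Let $\lambda>0$, $L\ge\lambda^{-1/2}$ and $\ell\ge\ell_*\lambda^{7/2}$. Let $b_1$ and $b_2$ be the indicator functions of $(0,\rho\lambda^{-1/2})$ and $(\rho\lambda^{-1/2},2\rho\lambda^{-1/2})$. There are a switching feedback and a constant $C=C(\lambda,L)$ such that, for every $y_0\in L^2(0,L)$, system \eqref{eq:I} has a unique global trajectory. It switches at most $N+1$ times and satisfies
\[
\|y(t)\|\le Ce^{-\lambda^2t}\|y_0\|,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Take $\lambda=1$ and $\tau=x/\rho$. Constants $C$ below do not depend on $L$, on small $\rho$, or on $c\in[0,c_*]$. The integrals of $\tau^2$ and $\tau^3$ over $(0,1)$ and $(1,2)$ form the invertible matrix
\begin{equation}\label{eq:mom}
\begin{pmatrix}1/3&7/3\\1/4&15/4\end{pmatrix}.
\end{equation}

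\emph{Steady states.} We keep $Y_c$ on $[2\rho,L]$ and continue it to the left by solving
\[
Y_{\tau\tau\tau\tau}+\rho^2Y_{\tau\tau}+\rho^3YY_\tau=\tilde h_1\mathbf 1_{(0,1)}+\tilde h_2\mathbf 1_{(1,2)} .
\]
By Proposition~\ref{prop:V}, the Cauchy data at $\tau=2$ lie in a fixed compact ball of $\R^4$. For $\rho=0$, the pair $(Y(0),Y_\tau(0))$ is an invertible affine function of $\tilde h$, by \eqref{eq:mom}. We apply the implicit function theorem uniformly on that ball. For small $\rho$, it gives a bounded $\tilde h$ for which $Y(0)=Y_\tau(0)=0$. This $\tilde h$ depends continuously on the data and vanishes with them.

We obtain a path of clamped steady states $\hat Y_c\in H^4$, continuous in $C^1[0,L]$, with inputs $h_c=\rho^{-4}\tilde h$. It starts at $0$, and
\[
|\hat Y_c|+\rho|\hat Y_c'|\le C,\qquad|h_c|\le C\rho^{-4}.
\]

\emph{Attraction.} Replace $U=Y_{c_*}/c_*$ by $\hat Y_{c_*}/c_*$. By \eqref{eq:hardy}, the left-hand side of \eqref{eq:A1} changes by at most $C\rho^3\|v''\|^2$. The last integral in \eqref{eq:flux} changes by at most $C\rho$. For small $\rho$, the margins in Lemma~\ref{lem:verify} absorb both changes. By Proposition~\ref{prop:crit}, under the constant input $h_{c_*}$ all solutions converge to $\hat Y_{c_*}$, uniformly on bounded sets.

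\emph{Property {\rm(P3)} with $\alpha=1$.} Suppose that $\psi\in H^4\cap H^2_0$ has $\|\psi\|=1$ and
\[
-\psi''''-\psi''+\hat Y_c\psi'=\mu\psi,\qquad\operatorname{Re}\mu\ge-1,\qquad\int b_1\psi=\int b_2\psi=0 .
\]
Testing with $\bar\psi$ gives $\|\psi''\|^2\le\|\psi'\|^2+C\|\psi'\|+1$. Hence $\|\psi''\|\le C$ and $|\mu|\le C$. In the variable $\tau$, the lower-order coefficients of the equation are then $O(\rho^2)$. So on $0\le\tau\le2$,
\[
\psi=A\tau^2+B\tau^3+O\big(\rho^2(|A|+|B|)\big),\qquad2A=\psi_{\tau\tau}(0),\quad6B=\psi_{\tau\tau\tau}(0).
\]
For small $\rho$, the two integral conditions and \eqref{eq:mom} force $A=B=0$. Then $\psi=0$, a contradiction.

\emph{Conclusion.} Fix such a $\rho$, and an absolute $\ell_*$ larger than the bound on $|h_c|$. Then (P1)--(P3) hold at the level $\ell_*$, with $\mathcal H=L^2$, $\mathcal V=H^2_0$, $X_c=\hat Y_c$ and $\mathbf Bh=b_1h_1+b_2h_2$. The argument of Section~\ref{sec:global} applies with $h^{N+1}\equiv h_{c_*}$. The inputs never exceed $\ell_*$, so the same feedback works for every $\ell\ge\ell_*$.
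\end{proof}

\subsection{On the size of the constraints}

The next result shows that, for bounds valid at every length, the amplitudes in Theorems~\ref{th:B} and~\ref{th:I} can be improved at most by an absolute common factor.

\begin{proposition}\label{prop:sharp}
There are absolute constants $L_0>2\pi$ and $\eta>0$ with the following property. Let $\lambda>0$ and $L=L_0\lambda^{-1/2}$. There is an initial state whose solution stays away from $0$ in $L^2$ for all Lipschitz boundary data $u$ and all internal forces $f$ with
\[
|u_1|\le\eta\lambda^{3/2},\qquad|u_2|\le\eta\lambda^2,\qquad|f|\le\eta\lambda^{7/2}.
\]
\end{proposition}

\begin{proof}
By scaling, it suffices to treat $L=2\pi$ and one value $\lambda>1$. By Wirtinger's inequality, the clamped operator $\mathcal A=-\partial_x^4-\partial_x^2$ is nonpositive, and its kernel is spanned by $e=1-\cos x$. Let $\Theta\perp e$ solve $\mathcal A\Theta=ee'$. The steady states that bifurcate at $\lambda=1$ satisfy
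\[
Y=pe+p^2\Theta+O(p^3),\qquad(\lambda-1)\|e'\|^2=-p^2\langle\mathcal A\Theta,\Theta\rangle+O(p^3).
\]
Since $\langle\mathcal A\Theta,\Theta\rangle<0$, the bifurcation is supercritical. By exchange of stability at a simple eigenvalue \cite{CR}, the linearization $\mathcal A_Y$ at $Y$ is exponentially stable for small $p\ne0$. Fix such a $Y$ and take $y_0=Y$.

Let $\zeta$ solve $\zeta_t+\zeta_{xxxx}=f$ with the boundary data of $y$ and $\zeta(0)=0$. If $\mathcal A_0$ is the clamped operator $\partial_x^4$, then
\[
\zeta(t)=\int_0^t\big(e^{-(t-s)\mathcal A_0}f(s)+\mathcal A_0e^{-(t-s)\mathcal A_0}d\cdot u(s)\big)\,ds .
\]
Since $d_i\in H^{1/4}=D(\mathcal A_0^{1/16})$, we get $\|\zeta(t)\|\le C\eta$, whatever the size of $\dot u$. The function $v=y-Y-\zeta$ is clamped and solves
\[
v_t-\mathcal A_Yv=-\lambda\zeta_{xx}-\big(Y\zeta+\tfrac12(v+\zeta)^2\big)_x,\qquad v(0)=0 .
\]
The right-hand side is at most $C(\eta+\|v\|^2)$ in $H^{-2}$. Also $\|e^{t\mathcal A_Y}\|_{H^{-2}\to L^2}\le Ct^{-1/2}e^{-\omega t}$ for some $\omega>0$. Hence $\sup_{[0,t]}\|v\|\le C(\eta+\sup_{[0,t]}\|v\|^2)$. For small $\eta$, continuity gives $\|y(t)-Y\|\le C\eta<\|Y\|/2$ for all $t$.
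\end{proof}

\section{Conclusions and perspectives}\label{sec:end}

Two bounded inputs at one end stabilize the clamped KS equation globally, with amplitude bounds independent of the length. In the boundary case the rate bound can be arbitrarily small. The transport term makes this possible, since it carries the effect of a local input across the whole interval.

Several questions remain open. The constant $c_*$ given by the proof is very large, and we have not estimated how the number of switches or the constant $C$ grows with $L$. We do not know whether the single slope input of \cite{GLP} suffices for global stabilization at noncritical $\lambda$, because our path of steady states moves both boundary data. Output feedback, other boundary conditions and the Cahn--Hilliard nonlinearity are not treated here.

\appendix
\section{The spectral inequality for the outflow layer}\label{app}

We prove Lemma~\ref{lem:spec}. Let $V=V_{0,1}$ and $z=V-1$, so that $z'''=z+z^2/2$ and $V''''=VV'$. A ground state substitution reduces the problem to second order, and a bound of Bargmann type then finishes it.

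\emph{Step 1: the shape of $V$.} Besides $W(s)=\int_s^\infty V(V')^2$, we use
\[
E(s):=\tfrac14z^2(z+3)-\tfrac12V'V''=\int_s^\infty(r-s)V(r)V'(r)^2\,dr>0,
\]
which follows from $E'=-W$. At a critical point of $V$, the bound $E\le E(0)=\frac12$ gives $V\le\sqrt3$. Hence $|z|\le1$. At a zero of $z$, the positivity of $E$ gives $V'V''<0$.

The function $z$ cannot keep a strict sign on a half-line. Indeed, $z'''$ would have the same sign, and three integrations from infinity would give $z$ the opposite one. Let $s_0<s_2$ be the first two zeros of $z$, and put
\[
m=V'(s_0)>0,\qquad m_2=-V'(s_2)>0 .
\]
On $[0,s_0]$ the function $V'$ is concave, so it is positive on $(0,s_0]$. On $[s_0,s_2]$ it is convex. It therefore has a single zero $s_1$ there, and it decreases on $[s_0,s_1]$.

Finally, $F=-(z''+z'+z)$ is bounded and solves $F'-F=-z^2/2$. So
\begin{equation}\label{eq:F}
z''+z'+z=-F,\qquad F(s)=\frac12\int_0^\infty e^{-r}z(s+r)^2\,dr\ge0 .
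\end{equation}

\emph{Step 2: reduction to an integral bound.} By density, let $v\in C_c^\infty(0,\infty)$, and set $p=(v/V)'$. Since $\int V'v^2=\int V''(v^2/V)''$, expansion and one integration by parts give
\[
\int\big((v'')^2-V'v^2\big)=\int\big(V^2(p')^2+Qp^2\big),\qquad Q=2(V')^2-4VV''.
\]
We have $Q(0)=0$ and $Q'=2V(1-V^2)$. So $Q\ge0$ on $[0,s_0]$, and we discard that interval. With $\psi=V^4p$,
\[
V^2(p')^2+Qp^2=V^{-6}(\psi')^2-10V^{-8}(V')^2\psi^2-(4V^{-7}V'\psi^2)' .
\]
The integral over $[s_0,\infty)$ thus equals $\mathcal Q-10\int_{s_0}^\infty V^{-8}(V')^2\psi^2$, where
\[
\mathcal Q=4m\,\psi(s_0)^2+\int_{s_0}^\infty V^{-6}(\psi')^2 .
\]
By the Cauchy--Schwarz inequality, $\psi(s)^2\le\Lambda(s)\mathcal Q$, with $\Lambda(s)=\frac1{4m}+\int_{s_0}^sV^6$. It remains to prove
\begin{equation}\label{eq:goal}
\int_{s_0}^\infty\Lambda V^{-8}(V')^2\le\frac1{10}.
\end{equation}

\emph{Step 3: $m\le\bar m:=3/11$.} On $[0,s_0]$, regard $P=\frac12(V')^2$ as a function of $\omega=1-V\in[0,1]$. With $f(\omega)=\omega-\omega^2/2$, we have
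\[
P''=-f/\sqrt{2P},\qquad P(0)=\tfrac12m^2,\qquad P'(0)=m+F(s_0)\ge m,\qquad P(1)=0 .
\]
We compare with $\bar\omega(\tau)=\bar m(\tau+\tau^2/2-\tau^4/20)$. This function has positive derivative on $[0,2.6]$, and $\bar\omega(2.6)>1$. Until it reaches $1$, it satisfies
\[
f(\bar\omega)\le\tfrac65\bar m\tau=-\bar\omega''' .
\]
For $\tau\ge1.6$ this follows from $f\le\frac12$. For $\tau\le1.6$, put $r=1+\tau/2$. Then $\bar\omega\le\bar m\tau r<1$, so $f(\bar\omega)\le\bar m\tau\,(r-\bar m(r^3-r^2))$. The maximum of the last factor over $r\ge1$ is $1.193\ldots<\frac65$.

Thus $\bar P=\frac12(\bar\omega')^2$, as a function of $\bar\omega\in[0,1]$, is positive and satisfies
\[
\bar P''\le-f/\sqrt{2\bar P},\qquad\bar P(0)=\tfrac12\bar m^2,\qquad\bar P'(0)=\bar m .
\]
If $m>\bar m$, then $P-\bar P$ starts positive and increasing, and it is convex as long as it is positive. This gives $P(1)>\bar P(1)>0$, a contradiction.

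\emph{Step 4: the oscillations.} Let
\[
G(\tau)=\tfrac2{\sqrt3}e^{-\tau/2}\sin\tfrac{\sqrt3\tau}2,\qquad T=\tfrac{2\pi}{\sqrt3}<3.628,\qquad q=e^{-T/2}.
\]
Then $q<0.1631$, $q^{1/3}<0.5463$ and $q^{2/3}<0.29844$. We have $G\ge0$ on $[0,T]$, $G(\tau+T)=-qG(\tau)$, and
\[
\max G=q^{1/3},\qquad\int_0^TG=1+q,\qquad\int_0^\infty G_\pm\le\frac1{1-q}<1.2,\qquad\int_0^\infty G^2=\frac12 .
\]
On $[0,T]$ we also have $G'\ge-q^{2/3}$ and $G+G'\ge-q$, with
\[
\int_0^T(G')_+=q^{1/3},\qquad\int_0^T(G+G')_+=1+q^{2/3}.
\]
In the variable $\tau=s-s_0$, equation \eqref{eq:F} gives
\begin{equation}\label{eq:duh}
z=mG-G*F .
\end{equation}
Let $S=\sup_{s\ge s_0}|z|\le1$, so that $|G*F|\le0.6S^2$. For $\tau\le T$ we have $-0.6S^2\le z\le mG$. For $\tau\ge T$ we have $|z|\le mq^{4/3}+0.6S^2$. If $S>mq^{1/3}$, these bounds give $S\le(q+0.6)S$, which is false. Hence
\[
S\le mq^{1/3}<0.15,\qquad s_2-s_0\le T,\qquad F\le\tfrac12S^2\le0.0407\,m\quad\text{on }[s_0,\infty).
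\]
From \eqref{eq:duh} and its derivative we obtain
\begin{gather*}
-V'\le(q^{2/3}+0.0407\,q^{1/3})\,m\le0.321\,m\quad\text{on }[s_0,s_2],\\
m_2=-(z+z')(s_2)\le\big(q+0.0407(1+q^{2/3})\big)m\le0.216\,m .
\end{gather*}
Since $(1+x)^6\le1+6x+18.4x^2$ on $[0,0.15]$,
\[
m\Lambda(s_2)\le\tfrac14+m\big(T+6m(1+q)+9.2m^2\big)\le1.95 .
\]
Now restart \eqref{eq:duh} at $s_2$. The number $S_2=\sup_{s\ge s_2}|z|\le1$ satisfies
\[
S_2\le q^{1/3}m_2+0.6S_2^2\le0.0322+0.6S_2^2,
\]
so $S_2\le0.033$. Finally, $0<V''(s_2)=m_2-F(s_2)\le m_2$. Hence $W(s_2)$ and $E(s_2)$ are both at most $m_2^2/2$.

\emph{Step 5: proof of \eqref{eq:goal}.} On $[s_0,s_1]$ the function $V'$ decreases, so
\[
\Lambda V'\le\tfrac14+\int_{s_0}^sV^6V'=\tfrac14+\tfrac17(V^7-1).
\]
On $[s_1,s_2]$ we have $|V'|\le0.321m$, so
\[
\Lambda|V'|\le0.321\,m\Lambda(s_2)-\int_s^{s_2}V^6|V'|\le0.626-\tfrac17(V^7-1).
\]
We use $V$ as the integration variable on both intervals. The terms $\frac17(V^7-1)$ cancel, and
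\[
\int_{s_0}^{s_2}\Lambda V^{-8}(V')^2\le0.876\int_1^{1.15}V^{-8}\,dV<0.079 .
\]
On $[s_2,\infty)$ we have $0.967\le V\le1.033$, so
\begin{align*}
\int_{s_2}^\infty\Lambda V^{-8}(V')^2&\le0.967^{-9}\big(\Lambda(s_2)W(s_2)+1.033^6E(s_2)\big)\\
&\le1.36\cdot\tfrac12(0.216)^2\,(1.95\,m+1.22\,m^2)<0.02 .
\end{align*}
The sum is less than $1/10$. This proves \eqref{eq:goal} and Lemma~\ref{lem:spec}.\qed

\end{document}
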